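# A Sharp Threshold for Egalitarian Cooperation by Memoryless Unit-Rate Q-learners in Random Games with Finitely Many Payoffs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Memoryless Q-learners cooperate in some prisoner's dilemmas and defect in others. This paper asks what they do in a typical game. A fixed number of agents have $m$ actions each, payoff vectors are drawn independently from a fixed finite set, and the agents use Boltzmann exploration with learning rate 1. Let $w>0$ be the largest amount by which a payoff vector can raise every agent above its lowest payoff. We prove that for almost all such games with $m$ large, every agent gains at least $w$ in almost all periods as the temperature tends to 0. The agents thus reach the egalitarian bargaining outcome, whether or not it is a Nash equilibrium. The critical temperature is $w/\ln m$. At temperature $\theta/\ln m$, egalitarian play prevails within polynomial time for all but finitely many $\theta<w$, and it fails to prevail for every $\theta>w$.**

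## I. Introduction

Q-learning [1] was designed for a single agent in a stationary environment. When several agents use it in a game, they may end up cooperating. Waltman and Kaymak [2] proved this for the prisoner's dilemma with payoffs $u<v<w<z$. Their agents have no memory, use learning rate 1, and explore rarely. Under Boltzmann exploration the agents converge to cooperation exactly when $w-v>2(v-u)$. Under $\epsilon$-greedy exploration they converge to defection.

This leaves open whether cooperation is a peculiarity of certain dilemmas or a general tendency of the algorithm. It also leaves open what should replace Nash equilibrium as a prediction. We answer both questions for the learners of [2] in large random games whose payoff vectors come from an arbitrary finite set. At low temperature the agents almost always choose profiles that maximize the smallest gain over their lowest payoffs. This is the max-min form of Kalai's egalitarian bargaining solution [3]. We also locate the temperature at which this behavior breaks down.

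As an example, take the vectors $(6,6)$, $(0,10)$, $(10,0)$, and $(3,3)$. If they are arranged as a prisoner's dilemma, the learners of [2] defect. Suppose instead that they are scattered at random over a large $m\times m$ table. At sufficiently low temperature the same learners now receive $(6,6)$ almost all the time, although either could obtain 10 by changing its action. The critical temperature is $6/\ln m$.

Earlier exact results concern games with special structure. Waltman and Kaymak [4] study Cournot competition. Dolgopolov [5] solves the prisoner's dilemma for general learning rates. Xu and Zhao [6] show that memoryless collusion eventually fails in a class of Bertrand-style games. Banchio and Mantegazza [7] explain collusion through a fluid approximation.

Learning in random games has mainly been studied for best-response dynamics [8] and for deterministic dynamics whose rest points are logit equilibria [9], [10]. Efficient play is known to arise from specially designed rules [11] and from aspiration learning in $2\times2$ games [12]. Egalitarian outcomes arise from a form of logit choice in evolutionary bargaining [13]. We know of no earlier selection theorem for the stochastic Q-learning algorithm in random games.

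Two known ideas guide the proof. Low estimates persist because they are rarely tested, which is the hot stove effect [14]. A process that jumps among random traps spends most of its time in the deepest ones [15]. The difficulty is that the game stays fixed while the chain of estimates has exponentially many states, many of which could be deeper traps than this picture suggests.

Section II describes the model. Section III proves that egalitarian cooperation emerges. Section IV shows that it does not prevail above the critical temperature and gives a contrasting result for $\epsilon$-greedy exploration. Section V discusses the scope of the results.

## II. Q-learning in Random Games

There are $n\ge2$ agents, each with actions $1,\dots,m$. An action profile determines a payoff vector $r=(r_1,\dots,r_n)$. For a given agent, a *column* is a choice of actions by all other agents. We write $r(a,b)$ for the payoff vector when the agent plays $a$ against column $b$.

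Agent $i$ stores a value $Q_i(a)$ for each action. The *weight* of the action is $e^{Q_i(a)/T}$, where $T>0$ is the temperature. Under the Boltzmann strategy the agents choose independently, and agent $i$ plays $a$ with probability

$$\frac{e^{Q_i(a)/T}}{Z_i},\qquad Z_i=\sum_{a'}e^{Q_i(a')/T}. \tag{1}$$

Our first two assumptions are those of [2].

*Assumption 1:* The agents do not condition on past play. They use single-state Q-learning with discount factor 0.

*Assumption 2:* The learning rate is 1. The value of the action just played is therefore replaced by the payoff just received.

*Assumption 3:* The payoff vectors of the $m^n$ profiles are drawn once, independently, from a distribution $\mu$ with finite support $S\subset\mathbb R^n$. Neither $n$ nor $\mu$ depends on $m$.

The coordinates of a payoff vector may be correlated in any way. Adding a constant to an agent's payoffs and values does not change (1), so we normalize $\min_{x\in S}x_i=0$ for every $i$. By a *payoff* we mean a coordinate of a vector in $S$. Put

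$$\rho=\min_{x\in S}\mu(x),\qquad w=\max_{x\in S}\min_i x_i. \tag{2}$$

*Definition 1:* A vector $x\in S$ is *egalitarian* if $\min_i x_i=w$. A period is egalitarian if its payoff vector is.

We assume $w>0$, since otherwise every vector is egalitarian. Then $\rho\le1/2$. Let $w'<w$ be the largest value of $\min_i x_i$ over the non-egalitarian vectors.

The *state* is the list of all values. We take each value of an agent to be one of its payoffs, as is the case once every action has been played. The states form a finite Markov chain. Playing $(1,\dots,1),\dots,(m,\dots,m)$ in turn leads from every state to one common state, and that state can repeat. The chain thus has a unique limiting distribution, and

$$\varphi=\lim_{t\to\infty}\Pr(\text{period } t \text{ is not egalitarian}) \tag{3}$$

exists and does not depend on the initial values.

We use the randomness of the game only through two properties. Let $k_0=\lceil 8(n+1)\rho^{-1}\ln m\rceil$. A column $b$ is *poor* for a set $V$ of actions of agent $i$ if fewer than $\rho|V|/2$ actions $a\in V$ have $r_i(a,b)=0$.

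*Definition 2:* A game is *typical* if the following hold for every agent.

- (P1) For all $0\le h\le\sqrt{\ln m}$, all distinct columns $b^1,\dots,b^h$, and all $x^1,\dots,x^h\in S$, the *pattern set* $U=\{a: r(a,b^l)=x^l\text{ for all }l\}$ satisfies
$$\tfrac12\prod_l\mu(x^l)\le |U|/m\le2\prod_l\mu(x^l).$$
- (P2) Every set of at least $k_0$ actions has fewer than $k_0$ poor columns.

*Lemma 1:* Under Assumption 3, the game is typical with probability tending to 1 as $m\to\infty$.

*Proof:* The size of a pattern set is binomial with mean at least $m\rho^{\sqrt{\ln m}}=m^{1-o(1)}$. There are at most $\exp(O(\ln^{3/2}m))$ pattern sets. Chernoff's inequality and a union bound give (P1).

For a set of $v\ge k_0$ actions, the columns are poor independently, each with probability at most $e^{-\rho v/8}$. The probability that some such set of a given agent has $k_0$ poor columns is at most $m^{v+(n-1)k_0}e^{-\rho vk_0/8}\le m^{-v}$. Summing over $v$ and the agents gives (P2). ■

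In a typical game every agent can obtain its highest payoff against every column. A profile is therefore a Nash equilibrium only if it gives all agents their highest payoffs at once.

From now on the game is fixed and typical, and probabilities refer to the agents' choices.

## III. Theoretical Analysis of Egalitarian Cooperation

Fix $0<\delta<1$. All constants, all asymptotic notation, and the meaning of "$m$ large" depend only on $n$, $\mu$, and $\delta$. In particular, they do not depend on $T$.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let the agents use the Boltzmann strategy in a typical game with $m$ large. Suppose that

$$e^{w/T}\ge m^{1+\delta} \tag{4}$$

and that no payoff $x$ satisfies

$$m^{1-\delta}<e^{x/T}<m^{1+\delta}. \tag{5}$$

Then for every initial state and every $t\ge m^3e^{w/T}$, the expected fraction of the first $t$ periods that are not egalitarian is at most

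$$m^{o(1)}\,\frac{m+e^{w'/T}}{e^{w/T}}. \tag{6}$$

The same bound holds for $\varphi$.

Two cases are of particular interest.

1. In a fixed large typical game, the conditions hold for all small $T$. Hence $\varphi\to0$ as $T\to0$, which is the limit studied in [2].
2. Let $T=\theta/\ln m$, where $0<\theta<w$ and $\theta$ is not a payoff. The conditions hold for a suitable $\delta$, and (6) tends to 0 as $m\to\infty$. The required number of periods is $m^{3+w/\theta}$.

The proof has three steps. Lemma 2 shows that most values sink to the bottom. Lemma 3 shows that very few high values survive. Lemma 4 shows that these can be replaced by a single egalitarian profile, which then persists for a long time.

### A. Preliminaries

We use three facts repeatedly. Let $i^+$ denote the agent after $i$ in cyclic order.

(F1) Fix a set $J$ of actions of one agent and a set $P$ of payoffs. Over any time interval, the number of plays from $J$ that *receive* a payoff in $P$ differs by at most $|J|$ from the number of plays from $J$ made with a *current value* in $P$. This holds because each payoff is the value of that action at its next play.

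(F2) Let $i$ and $j$ be any agents. Whatever column $i$ faces, $j$ receives 0 with probability at least $\rho m/(2Z_i)$. This follows from (P1) with $h=1$, since all weights are at least 1.

(F3) Let $Y$ count the periods in which some event occurs, and let $\bar Y$ be the sum of its conditional probabilities given the past. Up to any stopping time, $Y$ and $\bar Y$ have the same expectation. Moreover, with probability at least $1-2e^{-\xi}$,

$$Y\le2\bar Y+2\xi\quad\text{and}\quad\bar Y\le2Y+2\xi\quad\text{at all times}. \tag{7}$$

This is the maximal inequality for the supermartingales $\exp(Y-(e-1)\bar Y)$ and $\exp((1-e^{-1})\bar Y-Y)$.

We measure time with a *clock* that advances by $\sum_i m/Z_i\le n$ in each period. An action is *live* if its weight is at least $m^{1+\delta}$. Since no payoff satisfies (5), every other action has weight at most $m^{1-\delta}$. Every pattern set has at least $m^{1-\delta/2}$ elements, and the set of all actions is the pattern set with $h=0$.

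### B. Most Values Are Low

Let $\lambda=\ln^4m$. Given a constant $A$, a state is *cool* if for every agent

- there are at most $2\lambda$ live actions, and
- the non-live actions in each pattern set $U$ have total weight at most $A|U|$.

*Lemma 2:* There is a constant $A$ with the following property. From any state, the expected clock time spent in states that are not cool, until the clock reaches $m^4$, is $O(m^3)$.

*Proof:* Fix an agent $i$ and one of its pattern sets $U$, and let $j=i^+$. List the payoffs of $i$ as $0=\ell_0<\ell_1<\dots<\ell_d$, stopping at the first one that makes an action live. Such a payoff exists by (4). For $1\le s\le d$ define

$$V_s=\{a\in U:Q_i(a)\ge\ell_s\},\qquad B_s=(1+96/\rho)^{s-1},$$
$$v_s=\max\{\lambda,\ 48\rho^{-1}B_s|U|e^{-\ell_s/T}\}. \tag{8}$$

The second term attains the maximum for $s<d$, and $v_d=\lambda$.

Call level $s$ *orderly* if $|V_s|\le2v_s$. If levels $1,\dots,s-1$ are orderly, the weight of $U\setminus V_s$ is at most

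$$|U|+\sum_{1\le s'<s}2v_{s'}e^{\ell_{s'}/T}=B_s|U|. \tag{9}$$

Let $A$ be the largest $B_d$ over the agents. The state is then cool whenever all levels are orderly for all $i$ and $U$.

*One block.* A *block* for level $s$ starts in a state with $v=|V_s|\ge v_s$. It is completed when $V_s$ has changed $\lfloor\rho v/8\rfloor$ times, and it is aborted if a lower level ceases to be orderly. Let $\xi=\ln^3m$. We claim that, except with probability $O(e^{-\xi})$, the block takes clock time at most $m^2$ and, if completed, ends with $|V_s|<v$.

Poor columns are taken with respect to $V_s$ at the start of the block. Let $J$ be the set of actions of $j$ that occur in them, so $|J|<k_0$. Within the block, let

- $I$ and $X$ count the entries into and the exits from $V_s$,
- $F$ count the periods in which $j$ plays an action in $J$ and receives 0,
- $G$ count the periods in which $j$ plays an action in $J$ of value 0,
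- $R$ count the periods in which $i$ receives 0,
- $R'$ count the periods in which $i$ plays an action of value 0.

Assume (7) for these six counts. Let $\Lambda$ be the elapsed clock time and $\Lambda_i$ the sum of $m/Z_i$ over the block.

Against a column that is not poor, at least $3\rho v/8$ current members of $V_s$ give $i$ the payoff 0. By (8), an exit then has probability at least $16B_s|U|/Z_i$. Against a poor column, $F$ increases with probability at least $\rho m/(2Z_i)$ by (F2). Against any column, an entry has probability at most $B_s|U|/Z_i$ by (9). Therefore

$$\bar I\le\bar X/16+O(\bar F),\qquad \Lambda_i\le m^{\delta/2}\bar X+O(\bar F). \tag{10}$$

Applying (F2) to the other agents gives $\Lambda\le\Lambda_i+O(\bar R)$. We also have $R\le m+R'$ by (F1), and $\bar R'\le\Lambda_i$. Hence

$$\Lambda=O(\Lambda_i+m)=O(m^{\delta/2}\bar X+\bar F+m). \tag{11}$$

Next, $F\le k_0+G$ by (F1), and $\bar G\le k_0\Lambda/m$. Thus $\bar F=O(\xi+k_0\Lambda/m)$. Substituting (11) and rearranging gives $\bar F=O(\xi)+o(\bar X)$.

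It now follows from (7) and (10) that

$$I\le X/2+O(\xi). \tag{12}$$

Since $X\le m$, (11) also gives $\Lambda\le m^2$ throughout the block. In a completed block, $I+X=\lfloor\rho v/8\rfloor$ is of larger order than $\xi$, so (12) implies $I<X$. This proves the claim.

*Successive levels.* We show by induction on $s$ that levels $1,\dots,s$ are orderly from clock time $2sm^3$ to clock time $m^4$, except with probability $O(m^4e^{-\xi})$.

From clock time $2(s-1)m^3$ onward, start a block whenever $|V_s|\ge v_s$ and none is running. Stop when the clock reaches $m^4$, a lower level is not orderly, or a block violates the claim. By (9), the expected number of entries before stopping is $O(m^4)$. Exits exceed entries by at most $m$, and every block but the last contains an exit. The expected number of blocks is thus $O(m^4)$, and a violation has probability $O(m^4e^{-\xi})$.

In the absence of a violation, $|V_s|$ falls below $v_s$ within $m$ blocks, which take clock time at most $m^3$. Every later block starts at size $\lceil v_s\rceil$, so $|V_s|\le2v_s$ from then on. This completes the induction.

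A union bound over the agents and the $\exp(O(\ln^{3/2}m))$ pattern sets leaves a failure probability of $o(1/m)$. The lemma follows. ■

### C. Few Live Actions Survive

Give each live action *draw weight* 1, and give every other action its ordinary weight as draw weight. Let $Y_i\ge m$ be the total draw weight of agent $i$. Rule (1) can be implemented as follows. With probability $Y_i/Z_i$ the agent *draws* an action in proportion to the draw weights. Otherwise it picks a live action in proportion to $e^{Q_i(a)/T}-1$.

A non-live action can thus be played only through a draw. A *draw period* is a period in which some agent draws. Almost surely there are infinitely many of them. A *death* of agent $i$ is a period in which one of its live actions ceases to be live.

Let $M=\lceil\ln^5m\rceil$. An *attempt* starts in a cool state and ends with its $2M$th draw period. During an attempt each agent plays at most $2\lambda+2M$ different actions. The draw weight of a pattern set $U$ therefore stays below $(A+1)|U|+O(Mm^{1-\delta})\le A'|U|$, where $A'=A+2$. Put $\eta=A'm^{-\delta}$ and $\kappa=\rho/(2A')$. The following hold throughout an attempt.

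- (D1) A draw picks any given action with probability at most $m^{-\delta}$.
- (D2) A drawn action has payoff vectors $x^1,\dots,x^h$ against $h\le\sqrt{\ln m}$ given distinct columns with probability between $(2A')^{-1}\prod_l\mu(x^l)$ and $2A'\prod_l\mu(x^l)$.
- (D3) If $a$ is a live action of $i$, the probability that $i$ draws is at most $\eta$ times the probability that $i$ plays $a$.

Let $k=\lceil(\ln\ln m)^2\rceil$ and $W=\lceil14k/\kappa^2\rceil$. Write $N_i$ for the number of live actions of agent $i$.

*Lemma 3:* With probability $1-o(1)$, an attempt reaches a state with $\max_iN_i\le4W$ within $M$ draw periods.

*Proof:* The *pool* of an agent consists of its initially live actions and the actions it draws in the first $M$ draw periods. An *obstruction* for $i$ consists of $k$ distinct actions of $i$ and $k$ columns, all taken from the pools, such that

- the actions of $i^+$ in the columns are distinct and have all been drawn, and
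- $r_i>0$ at all $k^2$ resulting profiles.

*Obstructions are unlikely.* Give each action in an obstruction one name. An action that has been drawn is named by its agent and the index of a draw period in which it was drawn. Any other action is named as an initially live action. There are at most $(2M)^{nk}$ namings.

Fix a naming, and order the draws by period and then by agent. Assign each of the $k^2$ profiles to the last named draw among its coordinates. When a draw with $h$ assigned profiles is made, their other coordinates are known. If the naming describes an obstruction, these form $h$ distinct columns. By (D2), all $h$ profiles have $r_i>0$ with conditional probability at most $2A'(1-\rho)^h$. The probability that any obstruction exists is therefore at most

$$n(4A'M)^{nk}(1-\rho)^{k^2}=o(1). \tag{13}$$

*One window.* Split time into $\lfloor M/W\rfloor$ consecutive windows, each ending with its $W$th draw period. Fix a window and an agent $i$, and let $j=i^+$.

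A draw of $i$ is a *hit* if $j$ receives 0 in that period. It is *covered* if $i$ had a live action that gives $r_i=0$ against the column played. A hit is *stale* if the action of $j$ has not been drawn in the attempt up to and including that period. Let $D$, $H$, and $L$ count the draws, hits, and deaths of $i$ in the window. The change in $N_i$ is at most $D-L$.

Given the past, each of the following events has probability $1-o(1)$.

- (a) $H\ge\kappa D-k$.
- (b) $L\ge\kappa(W-D)-k$.
- (c) Agent $j$ never draws an action on which it was hit earlier in the window.
- (d) No covered draw of $i$ is preceded by fewer than $2W$ deaths of $i$ in the window.

Indeed, by (D2) each draw of $i$ is a hit with conditional probability at least $\kappa$. Likewise, each draw period in which $i$ does not draw is a death of $i$ with conditional probability at least $\kappa$. Chebyshev's inequality for martingales bounds the failure probabilities of (a) and (b) by $W/k^2$. By (D1), (c) fails with probability at most $W^2m^{-\delta}$. By (D3), a covered draw is in each period at most $\eta$ times as likely as a death, so (d) fails with probability at most $2W\eta$.

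Call the window *regular* if, for every agent, (a)–(d) hold and there are at most $k$ stale hits. We claim that if there is no obstruction, a regular window ends with

$$N_i^{\text{new}}\le\max\{N_i-\kappa W/2,\ 4W\}. \tag{14}$$

This is clear if $N_i\le3W$ or $L\ge2W$. Otherwise at least $k$ actions of $i$ remain live throughout the window. By (d) they give $r_i>0$ against the column of every hit. By (c) different hits involve different actions of $j$, because an action that has been hit can next be played only through a draw.

As there is no obstruction, fewer than $k$ hits are not stale. Hence $H\le2k$, and (a) gives $D\le3k/\kappa$. By (b),

$$D-L\le2D+k-\kappa W\le7k/\kappa-\kappa W\le-\kappa W/2,$$

which proves (14).

*All windows.* Only an initially live action can suffer a stale hit, and it can do so only once. At most $2n\lambda/k=o(M/W)$ windows therefore have too many stale hits. By Markov's inequality, with probability $1-o(1)$ there is no obstruction and only $o(M/W)$ windows are irregular.

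An irregular window raises $\max_iN_i$ by at most $W$. If $\max_iN_i$ exceeded $4W$ at the end of every window, (14) would make it fall by at least $(\kappa/2-o(1))M$ in total. This is impossible, since it starts at no more than $2\lambda$. ■

### D. The Agents Settle on an Egalitarian Profile

A state is *settled* if every agent has exactly one live action, these actions form a profile with an egalitarian payoff vector, and their values equal that vector. A settled state persists until the next draw period.

*Lemma 4:* With probability at least $m^{-o(1)}$, an attempt reaches a settled state after fewer than $2M$ draw periods.

*Proof:* By Lemma 3 we may continue from a state with $\max_iN_i\le K=4W$. Put $K'=K+nK+1$, and for each $j$ fix $y^j\in S$ with $y^j_j=0$. Call an agent *empty* if it has no live action.

A draw is *aimed at $j$* if the drawn action gives the vector $y^j$ against every column whose entries are each either live at the start of the period or played in it. While $\max_iN_i\le K'$, there are at most $(K'+1)^{n-1}\le\sqrt{\ln m}$ such columns. Given everything else in the period, (D2) shows that a draw is aimed at $j$ with probability at least

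$$p=\rho^{(K'+1)^{n-1}}/(2A'). \tag{15}$$

Since $K=O((\ln\ln m)^2)$, we have $p^{O(K)}=m^{-o(1)}$.

*Phase 1: some agent becomes empty.* This phase lasts until an agent is empty or $nK+1$ draw periods have passed. Let $\mathcal G$ be the event that in each of its draw periods the drawing agent $i$ of smallest index aims at $i^+$. Then $\Pr(\mathcal G)\ge p^{nK+1}$.

Call an action *new* once it has been drawn in this phase. Call a draw period *faulty* if two or more agents draw, or if an agent that does not draw plays a new action.

Suppose that so far $\mathcal G$ has not been violated and no period has been faulty. Then any period without draws in which a new action is played contains a death. To see this, take the most recently drawn action in the profile, and say that agent $i$ drew it in period $s$. The other actions in the profile are live and were not drawn in or after period $s$, so they were live at its start. The payoff vector is therefore $y^{i^+}$.

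During the phase each agent draws with probability at most $\eta$, by (D3). By independence, the conditional probability of a faulty period is at most

$$n^2\eta\Pr(\text{draw period})+2n^2\eta\Pr(\text{no draw, and a new action is played}).$$

The phase contains $O(K)$ draw periods and hence $O(K)$ deaths. Apply (F3) up to the first faulty period, the first violation of $\mathcal G$, or the end of the phase. It shows that $\mathcal G$ occurs together with a faulty period with probability $O(K\eta)$. So with probability at least $p^{nK+1}-O(K\eta)=m^{-o(1)}$, the event $\mathcal G$ occurs and no period is faulty.

On this event every draw period gives the payoff 0 to a live action that is not new. This can happen at most $nK$ times. The phase must therefore end with an empty agent, and with $\max_iN_i\le K'$.

*Phase 2: the surplus live actions are removed.* In each period of this phase we require that only empty agents draw, which has probability at least $1-n\eta\ge1/2$. The number $N_i$ can then increase only from 0 to 1.

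If some agent $j$ has $N_j\ge2$, we run a *round* against $j$, which lasts until $j$ is empty. In each period of the round that begins with an empty agent, we require the empty agent of smallest index to aim at $j$. The first period of the round is of this kind.

Consider a period of the round that begins with no empty agent. Let $s$ be the last period that began with one, and let $i$ be the agent that aimed then. There has been no draw since. The only live action of $i$ is the one drawn in period $s$, and the live actions of the others were live or played in period $s$. The payoff vector is again $y^j$.

Thus $j$ suffers a death in every period of the round and is empty after at most $K'$ periods. After at most $n$ rounds, every agent has at most one live action and some agent is empty. In one more period we require the draw of an empty agent to produce an egalitarian vector, which has probability at least $\kappa\ge p$. By (4), the resulting state is settled.

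Phase 2 succeeds with probability at least $(p/2)^{nK'+1}=m^{-o(1)}$. The two phases together use $O(K)<M$ draw periods. ■

### E. Proof of Theorem 1

Let $\Lambda_c$ and $\Lambda_h$ be the expected clock times spent during the first $t$ periods in cool states and in other states, respectively.

*Cool states.* Start an attempt whenever the state is cool and no attempt is running. During an attempt, the probability of a draw period lies between $1/n$ and $A'$ times the clock increment. An attempt therefore has expected clock length at most $2nM$. By Lemma 4, its expected clock time in settled states is at least $m^{-o(1)}/A'$.

In a settled state the clock advances by at most $nme^{-w/T}$ per period. Let $\nu$ be the expected number of attempts started in the first $t$ periods. Allowing for the attempt that is unfinished at time $t$, we obtain

$$\nu\, m^{-o(1)}\le tnme^{-w/T}+2nM.$$

Every period that begins in a cool state belongs to an attempt. Hence

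$$\Lambda_c\le2nM\nu\le m^{o(1)}\left(1+tme^{-w/T}\right). \tag{16}$$

*Other states.* Apply Lemma 2 to consecutive stretches, each ending when its clock time reaches $m^4$. This gives $\Lambda_h\le O(m^3)(1+(\Lambda_c+\Lambda_h)/m^4)$, and so

$$\Lambda_h=O(m^3+\Lambda_c/m). \tag{17}$$

*Non-egalitarian periods.* In such a period some agent receives at most $w'$. By (F1), the number of these periods is at most $nm$ plus the number of plays of actions with value at most $w'$. An agent's actions of value at most $w'$ have total weight at most $Am+2\lambda e^{w'/T}$ in a cool state and at most $me^{w'/T}$ in any state. The expected number of non-egalitarian periods is thus at most

$$nm+\left(A+2\lambda e^{w'/T}/m\right)\Lambda_c+e^{w'/T}\Lambda_h .$$

By (16) and (17), this is at most

$$O(m^3)\,e^{w'/T}+m^{o(1)}\left(1+e^{w'/T}/m\right)\left(1+tme^{-w/T}\right).$$

Dividing by $t\ge m^3e^{w/T}$ gives (6), and letting $t\to\infty$ gives the bound on $\varphi$. ■

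## IV. Dependence on the Exploration Strategy

The next theorem shows that the constant $w$ in the critical temperature cannot be increased.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let the agents use the Boltzmann strategy in a typical game with $m$ large. If $e^{w/T}\le m^{1-\delta}$, then $\varphi\ge\rho/(5n)$.

*Proof:* Fix an agent $i$ and let $j=i^+$. Let $V$ be the current set of actions of $i$ with value exactly $w$. A play from $V$ is uniform on $V$ and has probability at most

$$|V|\,m^{-\delta}\cdot m/Z_i. \tag{18}$$

Divide time into blocks according to the size $v$ of $V$ at the start of the block. If $v<m^{\delta/2}$, the block is a single period, and a play from $V$ has probability at most $m^{-\delta/2}$. Otherwise the block lasts $\lfloor\rho v/8\rfloor$ periods.

Consider a block of the second kind, and take poor columns with respect to its initial set $V$. Throughout the block $|V|\le3v/2$. Against a column that is not poor, at least $3\rho v/8$ members of $V$ give $r_i=0$. A play from $V$ against such a column therefore yields 0 with probability at least $\rho/4$.

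Let $J$ be the set of actions of $j$ in the poor columns. In each period, $j$ plays an action in $J$ of value 0 with probability at most $k_0/m$. By (F1), the expected number of periods of the block in which $j$ plays from $J$ and receives 0 is at most $2k_0$. By (F2) and (18), the expected number of plays from $V$ against poor columns is then at most $6vm^{-\delta}k_0/\rho=o(v)$. This is a vanishing fraction of the length of the block.

Let $f_i$ be the long-run frequency with which $i$ receives exactly $w$. By (F1) it is also the frequency of plays from $V$. A period with a zero payoff is not egalitarian, so $\varphi\ge(\rho/4)(f_i-o(1))$. In every egalitarian period some agent receives exactly $w$. Hence

$$1-\varphi\le\sum_if_i\le4n\varphi/\rho+o(1),$$

and the theorem follows. ■

Under the $\epsilon$-greedy strategy, an agent chooses uniformly among all actions with probability $\epsilon$. Otherwise it chooses uniformly among its actions of highest value. When the agents have a common worst outcome, this strategy excludes no profile with positive payoffs, however rare exploration becomes.

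*Theorem 3:* Let Assumptions 1 and 2 hold, and let the agents use the $\epsilon$-greedy strategy in a typical game with $m\ge3$. Suppose that $(0,\dots,0)\in S$. Then every profile that gives all agents a positive payoff has a limiting probability that is bounded away from 0 as $\epsilon\to0$.

*Proof:* Let $\epsilon\le1/2$. In this proof constants may depend on $m$ but not on $\epsilon$. Let $N$ be the total number of actions with positive value. Put $\sigma=\epsilon$ if every agent has such an action, and $\sigma=1$ otherwise. Then $N$ increases with probability at most $n\sigma$.

Suppose $N\ge1$. Choose an agent $j$ that has a positive value. Choose $i\ne j$, taking an agent without positive values if there is one. Agent $j$ plays an action of positive value with probability at least $1/2$. By (P1), agent $i$ produces the zero vector with probability at least $\sigma/m$, whatever the others play. So $N$ decreases with probability at least $\sigma/(2m)$.

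Each change of $N$ is thus a decrease with probability at least $1/(1+2mn)$, and the expected wait for a change is at most $2m/\epsilon$. It follows that $N=0$ is reached in expected time $O(1/\epsilon)$.

When $N=0$, a given profile $a$ is played with probability $m^{-n}$. If its payoffs are all positive, this leads to a state $\omega_a$ in which only the actions of $a$ have positive value. Hence $\omega_a$ is reached from any state in expected time at most $C/\epsilon$, for some constant $C$.

The chain leaves $\omega_a$ with probability at most $n\epsilon$ per period. The mean return time to $\omega_a$ is therefore at most $1+nC$, and its limiting probability is at least $1/(1+nC)$. In that state $a$ is played with probability at least $2^{-n}$. ■

## V. Discussion

For the Boltzmann learners of [2], cooperation is the typical outcome of a large random game with finitely many payoffs. In the prisoner's dilemma, both agents must overcome a pessimistic estimate at the same moment, which produces the term $2(v-u)$. In a large game this entry barrier disappears, because nearly all values are low and the agents keep trying fresh profiles. What remains is the time for which a profile $x$ survives, roughly $e^{\min_ix_i/T}/m$. It is set by the worst-off agent, and for egalitarian profiles it becomes long precisely when $T<w/\ln m$.

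Giving agent $i$ the temperature $T/c_i$ is equivalent to multiplying its payoffs by $c_i$. Theorem 1 then selects the vectors that maximize $\min_ic_ix_i$, the max-min form of Kalai's proportional solutions [3]. A lower temperature acts as a lower weight on an agent's claim, since that agent needs a smaller gain to stay put.

The results have several limits. Play concentrates on the set of egalitarian profiles and not on a single one. These profiles are weakly Pareto efficient among pure profiles, but a lottery may do better. The bounds are asymptotic in $m$, and we have not estimated how large $m$ must be in practice. Theorem 1 omits temperatures at which $T\ln m$ is close to a payoff. Finally, the proofs use both the learning rate 1 and the finiteness of $S$. Whether egalitarian selection persists for smaller learning rates or continuous payoff distributions remains open.
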